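\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{An Exact Finality Criterion and an Unbeatable Commit Rule for Deterministic Byzantine Fault--Tolerant Consensus Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block time of a Byzantine fault--tolerant blockchain is usually analyzed by fixing a protocol and adding up the durations of its phases.
This does not tell us how short the block time could be on the same network.
In this paper, we study this question for deterministic, partially synchronous protocols with signatures, $N\ge 3f+1$ equally weighted validators, and unrestricted message size and computation.
Time is measured from an honest proposal to the decision of an observer.
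First, for networks in which only holders of the block transmit, we give a necessary and sufficient condition for one protocol to finalize in all of a prescribed set of communication patterns.
This characterizes the best probability of meeting any deadline on any random network of this kind.
Next, for $N=3f+2d-1$, we propose a commit rule of Hall type: finalize once every $k$ non-proposing validators have together reported $k-d$ distinct votes, for $N-2f<k\le N-f$.
The rule is unbeatable before its timeout, over arbitrary communication patterns: a correct protocol that is never slower is never faster.
Finally, we use the criterion to determine when validators grouped in data centers can finalize in two wide-area delays, and to find the limiting optimal block time under independent link delays with small fluctuations.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A block becomes final only after it has spread among the validator nodes and enough evidence of their approval has been collected.
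We call the time from proposal to finality the block time.
Users would like it to be short, but a protocol that finalizes on too little evidence can fork.

Chains such as Cosmos collect this evidence with Tendermint\cite{BKM2018}, a descendant of Practical Byzantine Fault Tolerance (PBFT)\cite{CL1999}.
With $N=3f+1$ validators, a block is final when $2f+1$ of them confirm that they have each seen $2f+1$ votes.
Fujihara\cite{Fujihara2024} modeled the three phases of this process by three independent Gumbel variables, with the aim of choosing block times from theory rather than from experiments.
That aim raises a further question.
On a given network, what is the earliest moment at which \emph{any} protocol can safely finalize?

The answer is known when messages move in lock-step rounds.
Two rounds suffice in the presence of $s\le f$ silent validators exactly when $N\ge 3f+2s-1$, and otherwise three are needed\cite{ANRX2021,KTZ2021}.
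However, links of unequal or random delay do not produce rounds.
At a typical moment, each validator has seen a different part of the votes, and round bounds do not say what this partial knowledge is worth.

In this paper, we determine its worth for deterministic, partially synchronous protocols with signatures and unrestricted messages.
We call the validators other than the proposer \emph{attesters}.
Our contributions are the following.
\begin{itemize}
\item For networks in which only holders of the block transmit, as in \cite{Fujihara2024}, we characterize the sets of communication patterns in which one protocol can finalize (Theorem~\ref{thm:criterion}). The criterion depends only on which attester is known to have seen which vote. When attesters are interchangeable, it reduces to explicit inequalities (Theorem~\ref{thm:numerical}).
\item For $N-f$ odd, we give a commit rule that is unbeatable before its timeout, with no restriction on who transmits (Theorem~\ref{thm:hall}). For $N=3f+1$ it reads: \emph{every $k$ attesters have together reported at least $k-1$ votes, for $f+2\le k\le 2f+1$}. It contains the PBFT rule and the two-round fast path as special cases. Checking it exactly is coNP-complete, and we give two efficient sufficient tests.
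\item We solve two network models in which only holders transmit. For validators grouped in data centers, we determine when two wide-area delays suffice (Theorem~\ref{thm:sites}). With $N=175$, they suffice with up to 14 silent attesters if there are two equal sites, but with only one if there are three. For independent link delays with small fluctuations, we compute the limiting block time of our rule and prove a matching lower bound (Theorem~\ref{thm:random}).
\end{itemize}

Section~\ref{sec:relatedworks} reviews earlier studies.
Section~\ref{sec:theory} develops the criterion and the commit rule, and Section~\ref{sec:discussion} applies them.
Section~\ref{sec:conclusion} concludes, and the longer proofs follow in the appendices.

\section{Related works}\label{sec:relatedworks}

He and Fujihara\cite{HF2026} replaced the full broadcast time of \cite{Fujihara2024} with the time to form a quorum and fitted the resulting laws to mainnet data.
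Both studies describe given protocols and do not optimize over protocols.

Two-round fast paths were developed by Kursawe\cite{Kursawe2002}, Zieli\'nski\cite{Zielinski2004}, and Martin and Alvisi\cite{MA2006}.
Refined quorum systems\cite{GV2010} describe the quorums needed for a given number of rounds.
The exact two-round threshold is due to Abraham, Nayak, Ren, and Xiang\cite{ANRX2021} for $s=f$ and to Kuznetsov, Tonkikh, and Zhang\cite{KTZ2021} in general.
It has recently been extended to mixed crash and Byzantine faults\cite{KS2026}.
From this line of work we take the design of a fast path backed by a slower agreement, and the idea of excluding a proposer who has signed two blocks\cite{ANRX2021,KTZ2021}.
Our recovery step excludes every such validator and also uses votes that are known only at second hand.

Commit rules based on who has seen whom appear in Hashgraph\cite{Baird2016} and Highway\cite{KFGS2021}.
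Kuznetsov, Perion, and Tucci-Piergiovanni\cite{KPT2026} study minimal commit rules for round-based directed acyclic graphs, in which every message already refers to $2f+1$ messages of the preceding round.
The work closest to ours in aim is KCensus\cite{KCensus2026}.
It synthesizes fast paths that are latency-optimal on a given stable network among deterministic protocols, assuming that every message causally follows a proposal.
As far as we know, it addresses crash faults.

Protocols that cannot be improved in one run without being slowed in another were studied by Halpern, Moses, and Waarts\cite{HMW2001} and by Casta\~neda, Gonczarowski, and Moses\cite{CGM2014}, who called them unbeatable.
Those results concern synchronous systems with benign faults.
We know of no published counterpart for partially synchronous Byzantine consensus.
Our lower bounds use the simulation technique of Fischer, Lynch, and Merritt\cite{FLM1986}.

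\section{Theoretical analysis}\label{sec:theory}

\subsection{Protocols and networks}

There are $N\ge 3f+1$ validators, of which at most $f\ge1$ are Byzantine.
They consist of a proposer $\ell$ and a set $P$ of attesters.
We write
\begin{equation}
q=N-f,\qquad g=f-1,\qquad m=q-g,
\end{equation}
so that $|P|=q+g$ and $m=N-2f+1>q/2$.
At time $0$ the proposer receives its input, which is one of at least two possible blocks.
Decisions are made by two or more \emph{observers}, such as full nodes, which are honest and only receive messages.

Processes are deterministic, have exact clocks, compute instantaneously, and send finitely many messages in finite time.
Signatures are unforgeable.
The network is partially synchronous\cite{DLS1988}: a message sent between honest processes at time $r$ arrives by $\max(r,\mathrm{GST})+\Delta$, where $\Delta$ is known and GST is not.
A protocol is \emph{correct} if every observer eventually decides a block or the empty value $\bot$, all decisions agree, and the input is decided whenever the proposer is honest and $\mathrm{GST}=0$.

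Fix an observer $o$.
A \emph{transfer} from $(u,r)$ to $(w,r')$, where $0\le r<r'$, delivers at time $r'$ all undelivered messages that validator $u$ has sent to $w$ by time $r$.
Here $w$ is a validator or $o$.
A \emph{pattern} $G$ of duration $t$ is a compact (for example, finite) set of transfers that end by time $t$.
Let $E(G,x)$ be the run up to time $t$ in which everyone is honest, the input is $x$, and the deliveries are those of $G$.
A silent validator is one that takes part in no transfer.

A protocol \emph{finalizes in} $G$ if $o$ decides $x$ in $E(G,x)$ for every input $x$.
A network supplies a pattern for each $t$, namely its transfers that end by $t$.
The block time $T_\Pi$ of a protocol $\Pi$ is the least $t$ for which $\Pi$ finalizes in that pattern.
Thus speed is measured in benign runs, while correctness is required in all executions.

Write $(u,r)\preceq(w,r')$ if the second point can be reached from the first by waiting and following transfers.
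Validator $u$ \emph{holds the block} at time $r$ if $(\ell,0)\preceq(u,r)$.
A pattern is \emph{block-driven} if every transfer that starts after time $0$ starts at a holder.
This includes the broadcast process of \cite{Fujihara2024}, as well as lock-step rounds.

\subsection{Vote tables and the finality criterion}

The \emph{table} $K$ of a pattern has a row $K(w)\subseteq P$ for each attester $w$.
The row consists of those $u$ for which
\begin{equation}
(\ell,0)\preceq(u,r)\preceq(w,r')\preceq(o,t) \label{eq:table}
\end{equation}
for some $r,r'$.
In words, the observer can know that $w$ has seen the vote of $u$.
The \emph{voters} are $V=\{w:K(w)\ne\emptyset\}$, and the other $a=|P|-|V|$ attesters are \emph{absent}.
We put $K(Z)=\bigcup_{w\in Z}K(w)$.
Primes refer to a second table $K'$.

Every voter satisfies $w\in K(w)\subseteq V$.
Conversely, any family with this property is the table of a pattern with three successive steps: $\ell$ transfers to $V$, each $u\in K(w)\setminus\{w\}$ transfers to $w$, and $V$ transfers to $o$.

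Two tables $K,K'$ \emph{collide} if there are $S,Z,Z'\subseteq P$ with $|S|=q$ such that $X=K(Z)$ and $Y=K'(Z')$ satisfy
\begin{gather}
X\cap Y\cap S=\emptyset, \label{eq:c1}\\
Z\cap V\subseteq S,\qquad Z'\cap V'\subseteq S, \label{eq:c2}\\
|(S\cup Y)\setminus Z|\le g,\qquad |(S\cup X)\setminus Z'|\le g. \label{eq:c3}
\end{gather}
Intuitively, $S$ must continue alone after the proposer has issued two blocks, with visible votes $X$ and $Y$.
By Eq.~(\ref{eq:c1}), no member of $S$ is seen to misbehave.
By Eq.~(\ref{eq:c3}), either block may already be final, with at most $g$ attesters lying.

A set of tables is \emph{admissible} if each member has at least $2f$ voters and no two members, equal or not, collide.

\begin{theorem}\label{thm:criterion}
Consider a set of block-driven patterns of bounded duration.
Some correct protocol finalizes in all of them if and only if their tables form an admissible set.
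The ``if'' part also holds for patterns that are not block-driven.
\end{theorem}

Applying this to the patterns that a random network can produce by time $t$ gives the upper envelope of all block time distributions.

\begin{corollary}\label{cor:envelope}
Let $K_t$ be the table at time $t$ of a random block-driven network. Then
\begin{equation}
\max_{\Pi\ \mathrm{correct}}\Pr(T_\Pi\le t)=\max_{\mathcal K\ \mathrm{admissible}}\Pr(K_t\in\mathcal K).
\end{equation}
\end{corollary}

For the ``only if'' part, call two patterns \emph{matched} if the following holds.
Whenever a transfer of either pattern starts at a point $(u,r)$ where $u$ does not hold the block, the same transfers precede $(u,r)$ under $\preceq$ in both patterns.
Any two block-driven patterns are matched, since no transfer ends at time $0$.
Necessity therefore follows from the next lemma, which is proved in Appendix~A.

\begin{lemma}\label{lem:lower}
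Consider a correct protocol.

(a) If it finalizes in a block-driven pattern, then $|V|\ge2f$.

(b) Let $G,G'$ be matched patterns whose tables collide, and let $x\ne y$. Then $o$ cannot decide both $x$ in $E(G,x)$ and $y$ in $E(G',y)$.
\end{lemma}

\subsection{A protocol that attains the criterion}\label{sec:protocol}

We now prove the ``if'' part.
Let $\mathcal K$ be admissible, and choose a timeout $\Theta$ larger than $\Delta$ and the durations in question.
We use one known result: $3f+1$ validators can solve validated agreement under partial synchrony\cite{BKM2018}.
That is, if each honest participant proposes a value satisfying a public predicate, then all honest participants decide one common value satisfying it.
The protocol has three parts.

\emph{Voting.}
The proposer signs its input, adopts it, and sends it to all.
Before time $\Theta$, an attester adopts the first signed block that it sees and signs a vote for it.
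Whenever its set of known votes for that block grows, it signs a \emph{report} containing the block and this set, which includes its own vote.
Validators immediately send every new signed item, whether created or received, to everyone.

\emph{Fast decision.}
For each block $x$, an observer records which votes each attester has reported for $x$.
It decides $x$ once this record contains, row by row, a table of $\mathcal K$.

\emph{Recovery.}
At time $\Theta$ every validator stops voting and reporting.
It sends a signed \emph{final report} with its adopted block, if any, and all the votes that it knows for that block.
A \emph{certificate} consists of final reports from a set $S$ of $q$ validators, none of whom is shown by these reports to have proposed or voted for two blocks.
The honest reports always provide one.
A fixed set of $3f+1$ validators runs validated agreement on a certificate and announces the result.
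An undecided observer that receives $f+1$ equal announcements decides the \emph{outcome} of that certificate.

The outcome is $\bot$ if no block appears in the certificate, and is $x$ if only $x$ appears.
If several blocks appear, then $\ell$ is Byzantine and $S\subseteq P$.
Let $X_x$ be the set of attesters whose vote for $x$ appears, and let $\bar X_x=\bigcup_{y\ne x}X_y$.
Call an appearing block $x$ \emph{eligible} if some $K\in\mathcal K$ and $Z\subseteq P$ satisfy
\begin{equation}
K(Z)\subseteq X_x,\quad Z\cap V\subseteq S,\quad |(S\cup\bar X_x)\setminus Z|\le g. \label{eq:eligible}
\end{equation}
Since $X_x\cap X_y\cap S=\emptyset$ for $x\ne y$, two eligible blocks would give a collision.
The outcome is the unique eligible block if there is one, and $\bot$ otherwise.

Suppose that an observer makes a fast decision for $x$ using $K\in\mathcal K$.
We show that every certificate has outcome $x$.
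The set $V\cup\{\ell\}$ has at least $2f+1$ members, so one of them is honest and lies in $S$.
Its final report contains $x$.
If another block also appears, then at most $g$ attesters are Byzantine.
Let $Z$ be the set of honest members of $S\cup\bar X_x$, which gives the third condition of Eq.~(\ref{eq:eligible}).
An honest member of $V$ voted only for $x$, so it is not in $\bar X_x$, which gives the second.
Its final report contains all the votes that it reported earlier, which gives the first.
Hence $x$ is eligible.

A certificate is eventually agreed upon, so all observers decide and their decisions agree.
If the proposer is honest and $\mathrm{GST}=0$, then every honest validator adopts the input before $\Theta$, and it is the only signed block, so it is decided.
Finally, in $E(G,x)$ the chain in Eq.~(\ref{eq:table}) carries the block to $u$, the vote of $u$ to $w$, and the report of $w$ to $o$.
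The observer's record thus contains the table of $G$ by time $t$.
This completes the proof of Theorem~\ref{thm:criterion}.

\subsection{Numerical form of the criterion}

Often a protocol must be fast regardless of which attester occupies which position in the network.
The relevant set of tables is then closed under renaming the attesters.
For $0\le i,j\le g$, define
\begin{gather}
h_K(k)=\min_{|Z|=k}|K(Z)|,\\
\phi_K(i,j)=\max\{m+j-a,\ h_K(m+j)-i\}.
\end{gather}
The function $h_K$ is nondecreasing and satisfies $k-a\le h_K(k)\le|V|$.

\begin{theorem}\label{thm:numerical}
A set $\mathcal K$ of tables that is closed under renaming is admissible if and only if
\begin{equation}
\phi_K(i,j)+\phi_{K'}(j,i)>q \label{eq:numerical}
\end{equation}
for all $K,K'\in\mathcal K$ and all $0\le i,j\le g$.
\end{theorem}

The proof uses a construction given in Appendix~B.

\begin{lemma}\label{lem:rename}
Some renaming of $K'$ collides with $K$ if either

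(a) $a+a'\ge q$, or

(b) $a,a'\le m$, and for some $i,j$ the numbers $\phi=\phi_K(i,j)$ and $\phi'=\phi_{K'}(j,i)$ satisfy
\[
\phi+\phi'\le q,\qquad \phi\le q-a+j,\qquad \phi'\le q-a'.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:numerical}]
Assume Eq.~(\ref{eq:numerical}).
Since $\phi_K(g,g)=q-a$, we have $a<q/2$.
Hence $|V|>q/2+g>2f-1$.
Suppose that $K$ and $K'$ collide, and put $i=|X\setminus S|$ and $j=|Y\setminus S|$.
Equation~(\ref{eq:c3}) gives $|Z|\ge m+j$, and Eq.~(\ref{eq:c2}) gives $Z\cap V\subseteq X\cap S$.
Therefore $|X\cap S|\ge\phi_K(i,j)$, and likewise $|Y\cap S|\ge\phi_{K'}(j,i)$.
This contradicts Eq.~(\ref{eq:c1}).

Conversely, let $\mathcal K$ be admissible.
Lemma~\ref{lem:rename}(a) shows that $a<q/2$ for every member.
Lemma~\ref{lem:rename}(b) with $K'=K$ and $j=i$ then shows that $\phi_K(i,i)>q/2$ for every member and every $i$.
Suppose that $\phi+\phi'\le q$ for some $K,K',i,j$.
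By symmetry we may assume $\phi'\le q/2<q-a'$.
Moreover,
\[
\phi'+j\ge h_{K'}(m+i)\ge\phi_{K'}(i,i)>q/2>a,
\]
so $\phi\le q-\phi'<q-a+j$.
Lemma~\ref{lem:rename}(b) now gives a collision, which is a contradiction.
\end{IEEEproof}

For example, after two lock-step rounds with $s\le f$ silent attesters, each voter has $K(w)=\{w\}$.
Equation~(\ref{eq:numerical}) becomes $2(m-s)>q$, which is the threshold $N\ge3f+2s-1$ of \cite{ANRX2021,KTZ2021}.

\subsection{An unbeatable commit rule}

Let $N=3f+2d-1$ with $d\ge1$, which is to say that $q$ is odd.
This covers the usual sizes $3f+1$ and $5f\pm1$.
A table satisfies the \emph{Hall rule} if
\begin{equation}
|K(Z)|\ge|Z|-d\quad\text{whenever } m\le|Z|\le q. \label{eq:hall}
\end{equation}
This is Hall's marriage condition with deficiency $d$, imposed on a range of sizes.

Put $\kappa=f+d=m-d=(q+1)/2$.
The rule says that $h_K(m+j)\ge\kappa+j$ for $0\le j\le g$.
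For two such tables, the left side of Eq.~(\ref{eq:numerical}) is at least $(\kappa+j-i)+(\kappa+i-j)=q+1$.
The Hall tables are therefore admissible.
For any $\Theta>\Delta$, Section~\ref{sec:protocol} gives a correct protocol for them, which we call the \emph{Hall protocol}.

\begin{theorem}\label{thm:hall}
Let $N=3f+2d-1$, and consider all patterns of duration less than $\Theta$, block-driven or not.
The Hall protocol finalizes in each one whose table satisfies Eq.~(\ref{eq:hall}).
Under any correct protocol with this property, $o$ does not decide the input in any of the remaining patterns, for any input.
\end{theorem}

\begin{IEEEproof}
Only the last statement remains to be proved.
Suppose that $o$ decides $x$ in $E(G,x)$, where $G$ has duration $t<\Theta$ and its table $K$ violates the rule.
Deleting transfers that deliver nothing new preserves the run and only shrinks the table, so we may take $G$ to be finite.

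For $0\le j\le g$, define a table $K'_j$ with $a'=d+j$ absent attesters, so that $|V'|=\kappa+2g-j\ge\kappa+g$.
Choose $W'\subseteq Y\subseteq V'$ with $|W'|=\kappa-j$ and $|Y|=\kappa$.
Give the members of $W'$ the row $Y$, and the other voters the row $V'$.
The absent attesters and $W'$ together have exactly $m$ members, whose rows cover $\kappa$ votes.
Every other set of size at least $m$ covers $V'$.
Thus $K'_j$ satisfies the Hall rule, and $\phi_{K'_j}(j,0)=\kappa-j=m-a'$.

If $a\ge\kappa$, take $j=g$.
Then $a'=\kappa-1$, so Lemma~\ref{lem:rename}(a) applies.
If $a<\kappa$, take $j$ with $h_K(m+j)\le\kappa-1+j$.
Then $\phi_K(0,j)\le\kappa-1+j\le q-a+j$, and Lemma~\ref{lem:rename}(b) applies with $i=0$.
In both cases $K$ collides with a Hall table $K'$.

Build $G'$ as follows.
Keep the transfers of $G$ that end at a validator not holding the block on arrival.
Between times $t$ and $\Theta$, append the three steps that realize $K'$.
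Only $\ell$ holds the block up to time $t$, so the table of $G'$ is $K'$.
Every transfer that precedes a non-holding point of $G$ has been kept, and every appended transfer starts at a holder.
Hence $G$ and $G'$ are matched.
The protocol finalizes in $G'$, in particular for an input $y\ne x$.
This contradicts Lemma~\ref{lem:lower}(b).
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

In this section, we consider the cost of using the Hall rule and then evaluate the block time in two network models.

\subsection{Checking the Hall rule}

Each of the following polynomial-time tests implies Eq.~(\ref{eq:hall}).

\emph{Counting test.}
For $m\le k\le q$, the $k$th smallest row has at least $k-d$ elements.
Take the Cosmos figures $N=175$ and $f=58$ from \cite{Fujihara2024}, with equal weights.
Apart from the proposer, PBFT waits for 116 attesters that have each seen 116 votes.
The counting test asks only that $174-c$ attesters have seen at least $c$ votes, for each $c$ from 59 to 116.
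In particular, only 58 of them need a full quorum.

\emph{Connectivity test.}
Draw an arc from $u$ to $w$ when $u\in K(w)$.
The test asks that $a\le f$ and that this graph on $V$ remain strongly connected after deleting any fewer than $a-d$ vertices.
To verify it, let $m\le|Z|\le q$.
If $K(Z)=V$, then $|K(Z)|\ge q-1\ge|Z|-d$.
Otherwise $K(Z)\setminus Z$ separates $V\setminus K(Z)$ from the nonempty set $Z\cap V$, so $|K(Z)|\ge(|Z|-a)+(a-d)$.
For $a\le d$ this is the usual fast path.
Each further missing vote can be replaced with one unit of connectivity.

Recovery is also efficient.
When several blocks appear, one may take the block with the largest score $|X_x\cap S|+2|X_x\setminus S|$.
Indeed, let $x$ be eligible, let $y\ne x$, and put $j=|X_y\setminus S|$.
Then $|X_x|\ge\kappa+j$, so the score of $x$ exceeds $q-|X_x\cap S|+2j$, which is at least the score of $y$.

In contrast, deciding Eq.~(\ref{eq:hall}) exactly is coNP-complete, even for $d=1$.
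Given a graph and $k\ge3$, put $r=\binom k2$, take $f$ polynomially large, and let $a=f+2-r$.
The voters include the edges, the vertices, and a separate set $R$ of size $f-r-k$.
An edge $e=uv$ has the row $R\cup\{e,u,v\}$, and every other voter has the row $V$.
Since $|V|\ge2f$, a violating set consists of absent attesters and at least $r$ edges.
Counting its votes shows that these edges span at most $k$ vertices, so they form a $k$-clique.
Conversely, the edges of a $k$-clique and the absent attesters are $f+2$ attesters covering only $f$ votes.

\subsection{Validators grouped in data centers}

Suppose that the attesters are divided among sites of given sizes.
Links inside a site have delay $\varepsilon$.
All other links, including those of $\ell$ and $o$, have delay $\delta>\varepsilon$.
A validator that is not silent uses all its links at every instant once it holds the block, and not before.
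For $2\delta+\varepsilon\le t<3\delta$, the row of a non-silent attester consists of the non-silent members of its site.
The Hall rule then holds if at most $d$ attesters are silent.

\begin{theorem}\label{thm:sites}
In this model, let $N=3f+2d-1$ and $d<s\le f$.
Suppose that no union of sites has its size in the interval
\begin{equation}
[\,f+2d-s,\ f+2s-1\,]. \label{eq:interval}
\end{equation}
Then one correct protocol has block time at most $2\delta+\varepsilon$ for every assignment of attesters to the sites and every set of at most $s$ silent attesters.
Otherwise, every correct protocol has block time at least $3\delta$ for some assignment and some such set.
\end{theorem}

\begin{IEEEproof}
We apply Theorems~\ref{thm:criterion} and \ref{thm:numerical}.
Any $m$ attesters include at least $m-s=f+2d-s$ voters.
If the interval is avoided, the sites of these voters have at least $f+2s$ members, so $h_K(m)\ge f+s$.
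The left side of Eq.~(\ref{eq:numerical}) is then at least $(f+s-i)+(m+i-s)=q+1$.

Now let a union have size $\sigma$ in the interval.
Silence $s$ attesters so that exactly $v=\max(m,\sigma)-s$ voters remain in the union.
Then $m-s\le v\le f+s-1$, so we can write $v+s-m=i+j$ with $0\le i,j\le s-d\le g$.
These voters and the silent attesters form a set of size $m+i+j$ that covers $v$ votes.
Hence $\phi_K(i,j)\le v-i$ and $\phi_K(j,i)\le v-j$.
The sum is at most $v+m-s\le q$, so Eq.~(\ref{eq:numerical}) fails throughout $2\delta+\varepsilon\le t<3\delta$.
\end{IEEEproof}

For $N=175$ the interval is $[60-s,57+2s]$.
Two sites of 87 attesters allow $s=14$, whereas three sites of 58 already fail at $s=2$.

This theorem also shows that ``unbeatable'' cannot be strengthened to ``fastest in every pattern.''
Let $N=3f+1$ with $f\ge8$, and take $s=2$ and two sites of sizes $f+4$ and $2f-4$.
Some protocol then finalizes by $2\delta+\varepsilon$.
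If both silent attesters are in the first site, however, that site violates Eq.~(\ref{eq:hall}).
By Theorem~\ref{thm:hall}, no correct protocol is always as fast as both this protocol and the Hall protocol.

\subsection{Block time under random link delays}

Let $N=3f+1\to\infty$, and let a uniformly random set of $\lfloor\alpha N\rfloor$ attesters be silent, where $0<\alpha<1/3$.
The link from $u$ to $w$ has delay $\delta+J(p_{uw})$, where the $p_{uw}$ are independent and uniform on $[0,1]$.
The quantile function $J$ of the fluctuation is continuous and strictly increasing, with $J(0)=0$ and $J(1)<\delta/2$.
Links are used as in the preceding subsection.
Put $\beta=2/(3-3\alpha)$, $\gamma=\alpha/(1-\alpha)$, and
\begin{equation}
\theta^*=\max\{J(p)+J(p'):\ 0\le p,p'\le\beta,\ pp'\le\gamma\}. \label{eq:theta}
\end{equation}

\begin{theorem}\label{thm:random}
In this model, the block time of the Hall protocol with $\Theta>4\delta$ converges in probability to $3\delta+\theta^*$.
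For every $t<3\delta+\theta^*$, every sequence of correct protocols satisfies $\Pr(T_\Pi\le t)\le1/2+o(1)$.
\end{theorem}

The proof is given in Appendix~C.
Thus $3\delta+\theta^*$ is the limiting shortest deadline that can be met with any fixed probability strictly between $1/2$ and $1$.
The Hall rule attains it without knowing $\alpha$ or $J$.

For comparison, let $J_2$ be the quantile function of the sum of two independent fluctuations.
By Hoeffding's inequality, all non-silent attesters first see a quorum of votes at time $2\delta+J_2(\beta)+o(1)$.
The block time of PBFT therefore tends to $3\delta+J_2(\beta)+J(\beta)$.
For $J(p)=bp$ we have $\theta^*=b(\beta+3\alpha/2)$.
At $\alpha=0.1$, the excess over $3\delta$ is about $0.89b$ for the Hall rule and $2.02b$ for PBFT.
For any $J$, letting $\alpha\to0$ gives $\theta^*\to J(2/3)$, which is the contribution of a single phase.

\section{Conclusion}\label{sec:conclusion}

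We characterized when a deterministic, partially synchronous protocol with signatures can finalize on a block-driven network.
For $N-f$ odd, we obtained a commit rule that is unbeatable before its timeout over arbitrary patterns.
We then used the criterion to find sharp limits on block time for data centers and for random link delays.

Our analysis treats bandwidth and computation as free, gives all validators equal weight, and concerns a single block.
Extending it to stake weights, short messages, and pipelined blocks is left for future work.
We also do not know whether some unbeatable rule can be checked in polynomial time.

\section*{Appendix A: Proof of Lemma~\ref{lem:lower}}

A \emph{history} of a process consists of its input, if any, and the timed messages that it receives during an initial time interval.
It determines what the process sends and decides in that interval.
Two histories are \emph{consistent} if one is a prefix of the other.

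We use the following way of \emph{gluing} histories into an execution.
Assign finitely many histories to each validator and at most one to each observer.
Suppose that whatever an assigned history receives from a validator $u$ was sent earlier in a single assigned history of $u$.
A process with pairwise consistent histories can honestly follow the longest one.
Any other validator is made Byzantine and simulates one honest copy of itself for each history.
No signature is forged, because each copy uses only its own key and messages that it has received.
All remaining messages are delayed until after the histories end, and GST is placed later still.
This is a legal execution if at most $f$ validators are Byzantine.

Let $C$ be the set of points that precede $(o,t)$ in $G$.
Write $C_u$ for the history of $u$ in $E(G,x)$ up to its last point in $C$, and let $C_u$ be empty if there is no such point.
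Last points exist by compactness, and for a validator the last point is the start of a transfer.

\emph{Part (a).}
Suppose that $|V|<2f$.
Split $V\cup\{\ell\}$ into sets $D\ni\ell$ and $F$, each of size at most $f$.
In an execution where $D$ is silent and the others are honest, a second observer $o'$ decides some $z$.
Let $H_u$ be the histories up to that decision of $o'$ and of the validators outside $D$.
Choose an input $x\ne z$, and glue the $C_u$ and the $H_u$.
Members of $D$ have only one history.
For an absent attester, $C_u$ is empty or ends at time $0$, so it is a prefix of $H_u$.
Only $F$ needs to be Byzantine, yet $o$ decides $x$ and $o'$ decides $z$.
This is a contradiction.

\emph{Part (b).}
Let $S,Z,Z'$ witness the collision.
Let $B\subseteq C$ be the set of points that precede some point of $C$ belonging to a member of $Z$.
Define $B_u$ from $B$ in the same way as $C_u$, and define $C'_u,B'_u$ from $E(G',y)$ and $Z'$.
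Then $B_u$ is a prefix of $C_u$, with equality for $u\in Z$.

If an attester $u$ is not in $X=K(Z)$, then by Eq.~(\ref{eq:table}) it does not hold the block at its last point in $B$.
That point starts a transfer.
Since the patterns are matched, it has the same causal past in both, and this past does not involve the proposer.
Thus $B_u$ is a prefix of the history of $u$ in \emph{both} runs.
The same holds for $B'_u$ if $u\notin Y$, and for $C_u$ if $u\notin V$.
We call these \emph{common prefixes}.

First, glue the $B_u$ and $B'_u$ of all validators.
For $u\in S$, Eq.~(\ref{eq:c1}) makes one of the two a common prefix, so they are consistent.
Let $S$ be honest, and let the other $f$ validators be Byzantine and send only what the gluing requires.
In this execution $o'$ receives messages only from $S$ and eventually decides some $z$.
For $u\in S\cup\{o'\}$, let $H_u$ be the history up to a time later than this decision and the ends of both patterns.
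Since $x\ne y$ and the hypotheses are symmetric, we may assume $z\ne x$.

Second, glue the $C_u$ (including $C_o$), the $B'_u$, and the $H_u$.
The gluing condition holds because $B_u$ is a prefix of $C_u$.
Let $F=(S\cup Y)\setminus Z$, and consider an attester $u\notin F$.
\begin{itemize}
\item If $u\in S$, then $u\in Z$. Both $C_u=B_u$ and $B'_u$ are prefixes of $H_u$.
\item If $u\notin S\cup Y$, then $B'_u$ is a common prefix, so it is consistent with $C_u$.
\item If $u\in Y\setminus S$, then $u\in Z$, so $u\notin V$ by Eq.~(\ref{eq:c2}). Now $C_u$ is a common prefix, so it is consistent with $B'_u$.
\end{itemize}
Only $F\cup\{\ell\}$ needs to be Byzantine, and it has at most $f$ members by Eq.~(\ref{eq:c3}).
In this execution $o$ decides $x$ and $o'$ decides $z$, which is a contradiction.

\section*{Appendix B: Proof of Lemma~\ref{lem:rename}}

\emph{Part (a).}
Rename $K'$ so that the two absent sets together cover a set $S$ of size $q$, and take $Z=Z'=S$.
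Equation~(\ref{eq:c1}) holds since $X\cap Y\subseteq V\cap V'$.
Equations~(\ref{eq:c2}) and (\ref{eq:c3}) hold since $Z=Z'=S$ and $|P\setminus S|=g$.

\emph{Part (b).}
Choose $Z$ of size $m+j$ that attains $h_K(m+j)$.
Since $a\le m$ and absent rows are empty, we may assume that $Z$ contains all absent attesters.
Put $W=Z\cap V$ and $X=K(Z)$.
Then $W\subseteq X$ and $\phi=\max\{|W|,|X|-i\}$.

Form a set $D$ of size $g$ as follows.
Take $\min\{i,|X\setminus W|\}=|X|-\phi$ members of $X\setminus W$, then members of $V\setminus X$, and, if these run out, absent attesters.
The number of absent attesters needed is
\[
\max\{0,\ g-(|V|-\phi)\}=\max\{0,\ \phi-q+a\}.
\]
This is at most $a$ because $\phi\le q$, and at most $j$ by hypothesis.
With $S=P\setminus D$ we obtain
\[
W\subseteq S,\quad |X\cap S|=\phi,\quad |X\cap D|\le i,\quad |Z\cap D|\le j.
\]

Repeat this for $K'$ with $i$ and $j$ exchanged.
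Since $\phi'\le q-a'$, no absent attester is needed.
We obtain $Z'\subseteq S'$ of size $m+i$ such that $Y=K'(Z')$ has $|Y\cap S'|=\phi'$ and $|Y\setminus S'|\le j$.

Rename $K'$ so that $S'=S$, the sets $X\cap S$ and $Y\cap S$ are disjoint, and one of $Y\cap D$ and $Z\cap D$ contains the other.
Disjointness is possible because $\phi+\phi'\le q$.
Equations~(\ref{eq:c1}) and (\ref{eq:c2}) now hold, and Eq.~(\ref{eq:c3}) follows from
\begin{align*}
|S\cup Y\cup Z|&\le q+j=|Z|+g,\\
|S\cup X\cup Z'|&\le q+i=|Z'|+g.
\end{align*}

\section*{Appendix C: Proof of Theorem~\ref{thm:random}}

Note that $0<\theta^*<\delta$.
Consider the table at time $3\delta+\theta$, where $0<\theta<\delta$.
Every path of two links is completed by then, and no path of four links is.
Hence $V$ is the set of the $n$ non-silent attesters, and distinct voters satisfy
\begin{equation}
u\in K(w)\iff J(p_{\ell u})+J(p_{uw})+J(p_{wo})\le\theta. \label{eq:threehop}
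\end{equation}
We have $a/n\to\gamma$, $q/n\to\beta$, and $(m-a)/n\to1-\beta>0$.
The points $(p_{\ell u},p_{uo})$, $u\in V$, are independent and uniform on the unit square.
By the Glivenko--Cantelli theorem, the fraction of them in any axis-parallel rectangle is its area plus $o(1)$, uniformly and with probability tending to one.
We work on this event.

\emph{Upper bound.}
Let $\theta=\theta^*+2\epsilon<\delta$ with $\epsilon>0$.
By compactness, there is $0<\eta<(1-\beta)/2$ such that $J(p)+J(p')\le\theta^*+\epsilon$ whenever $p,p'\in[0,1]$ satisfy
\begin{equation}
p,p'\le\beta+3\eta,\qquad pp'\le\gamma+3\eta. \label{eq:relaxed}
\end{equation}
Each link has fluctuation at most $\epsilon$ with some fixed probability $c>0$.
Except with probability $4^n(1-c)^{\eta^2n^2}=o(1)$, there is such a link from each set of $\lceil\eta n\rceil$ voters to each disjoint set of that size.

Suppose that $Z$ violates the Hall rule.
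The sets $W=Z\cap V$ and $U=V\setminus K(Z)$ are disjoint, with $|W|\ge|Z|-a$ and $|U|\ge n-|Z|$.
Thus each has size at least $(1-\beta-o(1))n$, and together they have size at least $(1-\gamma-o(1))n$.
Let $p$ be the $\lceil\eta n\rceil$th smallest $p_{\ell u}$ over $U$, and let $p'$ be the $\lceil\eta n\rceil$th smallest $p_{wo}$ over $W$.

All but $\eta n$ members of $U$ have $p_{\ell u}\ge p$, so $p\le\beta+\eta+o(1)$.
The same holds for $p'$.
All but $2\eta n$ members of $U\cup W$ have their points outside $[0,p)\times[0,p')$, so $pp'\le\gamma+2\eta+o(1)$.
Hence Eq.~(\ref{eq:relaxed}) holds for large $N$.
There are $u\in U$ and $w\in W$ with $p_{\ell u}\le p$, $p_{wo}\le p'$, and $J(p_{uw})\le\epsilon$.
Equation~(\ref{eq:threehop}) gives $u\in K(w)$, contrary to the definition of $U$.
Therefore the Hall rule holds with probability tending to one.

\emph{Lower bound.}
Let $0<\theta<\theta^*$.
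Shrink a maximizer of Eq.~(\ref{eq:theta}) slightly to obtain $p\le p'<\beta$ with $pp'<\gamma$ and $J(p)+J(p')>\theta$.
Put
\[
R=\{u\in V:p_{\ell u}<p\},\qquad Q=\{w\in V:p_{wo}\ge p'\}.
\]
Choose $W\subseteq Q$ of size $\min\{f,|Q|\}$ containing as many members of $R$ as possible.
By Eq.~(\ref{eq:threehop}), $K(W)\subseteq W\cup R$.
Furthermore,
\[
|R\setminus W|\le\max\{|R\setminus Q|,\ |R|-f\}\le a-2
\]
for large $N$.
Indeed, $|R\setminus Q|/n\to pp'<\gamma$, and
\[
|R|/N\to p(1-\alpha)\le\sqrt{\alpha(1-\alpha)}\le\alpha+1/4<\alpha+1/3.
\]

Put $j=|W|+a-m$, where now $m=f+2$.
Since $p'<\beta$, we have $0\le j\le a-2\le g$ for large $N$.
The set consisting of $W$ and the absent attesters has size $m+j$, so
\[
\phi_K(j,j)\le\max\{|W|,\ |R\setminus W|+m-a\}\le f<q/2.
\]
Thus $K$ violates the Hall rule, and by Theorem~\ref{thm:hall} the Hall protocol has not finalized.
This proves the convergence.

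By Lemma~\ref{lem:rename}(b), $K$ also collides with $\pi K$ for some renaming $\pi$.
For every renaming $\rho$, an admissible set cannot contain both $\rho K$ and $\rho\pi K$.
It therefore contains a uniformly random renaming of $K$ with probability at most $1/2$.
The law of the table is invariant under renaming, so Corollary~\ref{cor:envelope} gives $\Pr(T_\Pi\le3\delta+\theta)\le1/2+o(1)$.
Earlier deadlines follow by monotonicity.

\end{document}
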